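# Optimal Refreshing of Negative Caches Using Random Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval models are often trained against a cache of document embeddings, which goes stale as the encoder changes and must be recomputed. We determine how much recomputation is needed. At inverse temperature $\beta$, the usual staleness argument calls for about $\beta\Lambda$ refreshes of the corpus along a parameter path of length $\Lambda$. We introduce a cache that also stores embeddings at randomly perturbed parameters. For any optimizer and any $H$-smooth encoder, it supplies negatives from the true softmax with $\tilde O((\beta\Lambda)^{2/3}(1+H\Lambda)^{1/3})$ refreshes. The smaller of these two bounds is optimal up to logarithmic factors, even against methods with unlimited memory, backward passes and adaptive refresh schedules. We then design the optimizer together with the cache. For affine document encoders, $\tilde O(\sqrt\beta)$ refreshes suffice to minimize the full softmax loss, improving on the $\tilde O(\beta^{2/3})$ of ball acceleration. We prove a matching lower bound that covers both periodic re-indexing and oldest-first refreshing.

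## 1 Introduction

A dual encoder scores a query against a document by an inner product of two learned embeddings. Each stochastic gradient of its softmax loss needs a negative document drawn from the model's current distribution over the corpus. Since re-embedding the corpus at every step is too expensive, negatives are drawn from a cache of older embeddings [1, 2, 3]. Keeping that cache current is the part of the encoder workload that grows with the corpus.

Lindgren, Reddi, Guo and Kumar [1] proved that training converges when only a small fraction of the cache is refreshed at each step. This raises the question of how little refreshing is enough. A Lipschitz argument suggests an answer. Moving the parameters by $1/\beta$ can change a logit by one, so it appears that every document must be re-embedded after each $1/\beta$ of travel.

We show that this is off by a polynomial factor. Suppose we embed the corpus at $k$ random perturbations of the parameters, which we call *probes*. These embeddings predict the effect of a later movement with an error about $\sqrt k$ times smaller than the Lipschitz bound. Each refresh then lasts $\sqrt k$ times longer, and the same probes serve many refreshes. Balancing the two costs gives new exponents, and we prove that they are optimal.

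**Main Contributions:**

- We give a cache that samples from the true softmax, up to arbitrarily small total variation error, along any adaptively chosen path of length $\Lambda$. For $H$-smooth encoders it needs $\tilde O(R)$ forward-only refreshes, where
$$R(\beta,\Lambda,H)=\min\left\{\beta\Lambda,\ (\beta\Lambda)^{2/3}(1+H\Lambda)^{1/3}\right\}.$$

- We prove that every such sampler makes $\tilde\Omega(mR)$ encoder calls on a corpus of $m$ documents, whatever it stores and whichever documents it refreshes.

- For affine document encoders, we minimize the full softmax loss with $\tilde O(\sqrt\beta)$ refreshes. This number depends only logarithmically on the accuracy.

- We prove that $\tilde\Omega(\sqrt\beta)$ refreshes are necessary for this task, whether or not the optimizer samples negatives.

## 2 Background

### 2.1 Dual Encoders and the Cross-Entropy Loss

There are $m$ documents $z_1,\dots,z_m$ and $n$ training pairs $(q_i,y_i)$ with $y_i\in[m]$. For $\theta\in\mathbb R^p$, write $\phi_j(\theta)=\phi_D(z_j;\theta)\in\mathbb R^d$ for the embedding of document $j$, and $\nabla\phi_j$ for its Jacobian. Query embeddings $\phi_Q(q_i;\theta)$ have norm at most 1. With scores $s_{ij}=\phi_Q(q_i;\theta)\cdot\phi_j(\theta)$, the loss is
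$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\Big(-\beta s_{iy_i}+\log\sum_{j=1}^m e^{\beta s_{ij}}\Big).$$
If $i$ is uniform and $J$ is drawn with probability proportional to $e^{\beta s_{iJ}}$, then $\beta(\nabla s_{iJ}-\nabla s_{iy_i})$ is unbiased for $\nabla\mathcal L$. Vector norms are Euclidean, matrix norms are operator norms, and a tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

### 2.2 Counting Encoder Calls

The document encoder is a black box. A *forward call* returns $\phi_j(\theta)$. A *backward call* also returns $\nabla\phi_j(\theta)^\top u$ for one chosen vector $u$. Other computation is free.

A *refresh* makes one forward call to each of the documents $1,\dots,m$, in that order. The parameter vector may be chosen separately for each document, and *individual calls* to arbitrary documents may be interleaved. This covers re-indexing at a checkpoint [2, 3]. It also covers the oldest-first rule of [1], where $1/\rho$ steps at refresh rate $\rho$ form one refresh.

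A *sampler* receives requests $(u_1,\theta_1),\dots,(u_T,\theta_T)$ with $\|u_t\|\le1$ and $\sum_t\|\theta_{t+1}-\theta_t\|\le\Lambda$. It answers each request with a document before seeing the next, and requests may depend on earlier answers. The ideal sampler answers $j$ with probability proportional to $\exp(\beta u_t\cdot\phi_j(\theta_t))$. A sampler is *$\delta$-exact* if, for every requester, the whole interaction is within total variation distance $\delta$ of the ideal one.

### 2.3 Related Work

Stale indexes appear in REALM [2] and ANCE [3], and [1] bounds the gradient bias caused by staleness. Monath et al. estimate the drift of embeddings by low-rank regression [4] or by a corrector network [5]. These works do not give lower bounds on re-embedding.

The closest results concern minimizing the maximum of $m$ convex functions. Carmon, Jambulapati, Jin and Sidford [6] reuse one softmax within a ball of radius about $1/\beta$. Combined with ball acceleration [9, 10], this takes $\tilde O(\beta^{2/3})$ passes, which they prove optimal for general Lipschitz convex functions. Asi et al. [7] correct the stale softmax by rejection sampling.

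A later paper [8] enlarges the ball for smooth functions by computing all $m$ gradients, and sketches them to save arithmetic. We take from it the use of sketched linear predictions at several scales, and the observation that rejection sampling makes the iterates independent of the sketch. For a dual encoder with many queries, its approach would need the whole Jacobian of every document, at $d$ backward calls each. We obtain the sketch from forward calls and optimize its cost. Our telescoping sum of Jacobians follows the multilevel principle of [14].

Large-margin separation can be solved with $\tilde O(\gamma^{-2/3})$ two-sided matrix-vector products [11]. Lower bounds for that model are in [12] for deterministic methods and [13] for randomized ones. There, reading one row costs a full product, whereas here it costs one call out of $m$.

Our lower bounds use the second moment method in a setting related to adaptive sensing [15]. The bound for training also uses a chain of constraints, as in [6, 12]. The new step is to split each link among many documents, which hides it from probes.

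## 3 Probe Cache

We use two known facts. The first corrects an approximate cache [7]. The second shows that probes predict linear functions.

**Fact 1.** *(a) Suppose $|\beta\tilde s_j-\beta s_j|\le1$ for all $j$. Draw $J$ from $\mathrm{softmax}(\beta\tilde s)$ and accept it with probability $\min\{1,e^{\beta(s_J-\tilde s_J)-1}\}$. Acceptance has probability at least $e^{-2}$, and an accepted $J$ has law $\mathrm{softmax}(\beta s)$.*

*(b) Let $G\in\mathbb R^{k\times p}$ have independent standard Gaussian entries, and let $0<\Gamma\le k$. For fixed $a,h$, with probability at least $1-4e^{-\Gamma}$,*
$$\left|a^\top G^\top Gh/k-a\cdot h\right|\le4\sqrt{\Gamma/k}\,\|a\|\|h\|.$$

Part (a) holds because the probability of drawing and accepting $j$ is proportional to $e^{\beta s_j}$. Part (b) follows by polarization from the bound $\Pr[|\chi_k^2-k|>2\sqrt{k\Gamma}+2\Gamma]\le2e^{-\Gamma}$ [16].

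The rows of $G$ are the probes. Each column of $\nabla\phi_jG^\top$ is a directional derivative, so it can be computed from forward calls.

For a nonlinear encoder these derivatives also go stale, and recomputing all of them would be too costly. We therefore keep anchors $y_0,\dots,y_L$ at geometrically growing distances along the path, and write
$$\nabla\phi_j(y_0)=\sum_{l=0}^LB_{j,l},\qquad B_{j,l}=\nabla\phi_j(y_l)-\nabla\phi_j(y_{l+1})\ \ (l<L),\qquad B_{j,L}=\nabla\phi_j(y_L).$$
The terms that change often are small, so they need few probes. Our prediction is
$$\tilde\phi_j(\theta)=\phi_j(y_0)+\sum_{l=0}^L\frac1{k_l}B_{j,l}G_l^\top G_l(\theta-y_0).\tag{1}$$

**Algorithm 1** Gumbel-Max Sampling with a Probe Cache

---

Input: radii $r_l=2^lr$ and probe counts $k_l$ for $l=0,\dots,L$.

Draw standard Gaussian matrices $G_l\in\mathbb R^{k_l\times p}$. For each request $(u_t,\theta_t)$:

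1. Let $\Lambda_t$ be the path length so far. Call level $l$ *new* if $t=1$ or $\lfloor\Lambda_t/r_l\rfloor$ has changed.
2. Set $y_l\leftarrow\theta_t$ for all new levels. For those levels, recompute $B_{j,l}G_l^\top$ for every $j$. If level 0 is new, also recompute every $\phi_j(y_0)$.
3. Set $\tilde s_j\leftarrow u_t\cdot\tilde\phi_j(\theta_t)$.
4. Draw $J$ from $\mathrm{softmax}(\beta\tilde s)$ by Gumbel-Max sampling, compute $s_J=u_t\cdot\phi_J(\theta_t)$, and apply the test of Fact 1(a). Repeat until acceptance, at most $\lceil e^2\log(2T/\delta)\rceil$ times. Return the last $J$.

---

### 3.1 Theoretical Results

**Assumption 1.** *For every $j$, we have $\|\nabla\phi_j(\theta)\|\le1$ and $\|\nabla\phi_j(\theta)-\nabla\phi_j(\theta')\|\le H\|\theta-\theta'\|$.*

The first condition is the Lipschitz assumption of [1] after rescaling $\theta$. We do not assume convexity.

**Theorem 2.** *Let Assumption 1 hold, with $\beta\Lambda\ge2$ and $0<\delta\le1/2$. There is a $\delta$-exact sampler that uses*
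$$O\Big(R(\beta,\Lambda,H)\,\log^2(\beta\Lambda)\,\log\frac{mT\beta\Lambda}{\delta}\Big)$$
*refreshes and $O(T\log(T/\delta))$ further forward calls.*

For fixed $H>0$ and a long path, the cost per unit of travel falls from $\beta$ to $\beta^{2/3}H^{1/3}$. For affine encoders it is sublinear in the distance traveled. No other design does better.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $\lambda=\log(m\beta\Lambda)$, and suppose $m\ge C$ and $\beta\Lambda\ge C\max\{1,\lambda\}$. Every sampler that is $1/4$-exact under Assumption 1 makes, in the worst case, at least*
$$c\,m\,R(\beta,\Lambda,H)/\lambda$$
*forward and backward calls. The hard instances have at most $R$ requests and dimensions $d,p=O(R\lambda)$.*

Theorem 3 restricts neither memory nor the order of calls. It therefore applies to priority refreshing and to learned predictors of drift.

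Since Theorem 2 allows adaptive requests, it can be combined with any optimizer. For the stationarity criterion of [1] it gives the following.

**Corollary 4.** *Suppose also that $\mathcal L$ is $S$-smooth, $\|\nabla s_{ij}\|\le M$, and the initial suboptimality is at most $\Delta$. With probability at least $4/5$, minibatch SGD with a probe cache finds a point with $\|\nabla\mathcal L\|\le\varepsilon$ using $\tilde O(1+R(\beta,8\Delta/\varepsilon,H))$ refreshes. The number of other calls is independent of $m$.*

For constant $H$ and $M$ and small $\varepsilon$, this is $\tilde O(\beta^{2/3}\Delta/\varepsilon)$ refreshes. The guarantee of [1, Theorem 3] uses on the order of $\beta^3\Delta/\varepsilon^3$, without assuming a smooth encoder. Rejection sampling alone gives $O(\beta\Delta/\varepsilon)$.

### 3.2 Computational Discussion

Probes exchange memory for encoder calls. Algorithm 1 stores $\tilde O((\beta D)^{2/3})$ vectors per document, where $D=\Lambda/(1+H\Lambda)$. Building them needs no backward passes and no stored activations.

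As in [1], each proposal scans the cache, so our cost model suits encoders that are much more expensive than inner products. We assume exact arithmetic and have not optimized constants or run experiments.

## 4 Accelerated Training

The sampler in Theorem 3 must follow whatever path it is given. We now ask how many refreshes training needs when the optimizer is also ours to choose.

**Assumption 2.** *The query embeddings are fixed, each $\phi_j$ is affine with $\|\nabla\phi_j\|\le1$, and the loss is minimized over the unit ball $\Theta$.*

This includes bilinear scores $q^\top\theta z$ and linearized document towers. A ball of another radius can be absorbed into $\beta$. The function $F=\mathcal L/\beta$ is then convex and 2-Lipschitz.

Refreshing at two points $x,v$ gives all embeddings on the segment $[x,v]$. If $y$ is the point of the segment nearest to $\theta$, we predict
$$\tilde\phi_j(\theta)=\phi_j(y)+\nabla\phi_jG^\top G(\theta-y)/k.\tag{2}$$
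Algorithm 2 runs SGD in a tube around the segment and then takes a momentum step. It is a form of ball acceleration [9, 10]. Using a tube lets us choose the step size without further refreshes. Below, $\Pi$ denotes Euclidean projection.

**Algorithm 2** Accelerated Training with a Probe Cache

---

Input: radius $r$, probe count $k$, inner steps $B$, round limit $K$, target weight $\bar A$.

Draw a standard Gaussian $G\in\mathbb R^{k\times p}$ and obtain every $\nabla\phi_jG^\top$ from $k+1$ refreshes. Set $x=v=0$ and $A=1$. While $A<\bar A$, for at most $K$ rounds:

1. Refresh at $x$ and $v$. Let $\mathcal N=\{\theta\in\Theta:\mathrm{dist}(\theta,[x,v])\le r\}$ and $\theta_1=x$.
2. For $t=1,\dots,B$, draw $i$ uniformly and draw $J$ by step 4 of Algorithm 1 with predictions (2). Set $g_t=\nabla s_{iJ}-\nabla s_{iy_i}$ and $\theta_{t+1}=\Pi_{\mathcal N}(\theta_t-g_t/\sqrt B)$.
3. Define $v(a)=\Pi_\Theta(v-\frac aB\sum_tg_t)$. Take the smallest $a\in(0,\bar A-A]$ with $a\|v(a)-v\|=(A+a)r$. If there is none, take $a=\bar A-A$.
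4. Set $(x,v,A)\leftarrow(\frac1B\sum_{t\le B}\theta_t,\ v(a),\ A+a)$.

Return $x$.

---

**Theorem 5.** *Let Assumption 2 hold, with $\beta\ge2$ and $0<\varepsilon\le1$. With probability at least $4/5$, Algorithm 2 returns $x$ with $\mathcal L(x)\le\min_\Theta\mathcal L+\varepsilon$. It uses $O(\sqrt\beta\log(m\beta/\varepsilon))$ refreshes and $\tilde O(\beta^{7/2}/\varepsilon^2)$ individual calls.*

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following holds when $m\ge C$ and $C\log^3m\le\beta\le m^{1/3}$. Suppose a randomized algorithm makes at most $m/\beta^3$ individual forward or backward calls. Suppose that on every instance satisfying Assumption 2, it returns $\hat\theta\in\Theta$ with $\mathcal L(\hat\theta)\le\min_\Theta\mathcal L+1/2$ with probability at least $2/3$. Then it needs at least $c\sqrt{\beta/\log m}$ refreshes.*

Thus the refresh complexity is $\tilde\Theta(\sqrt\beta)$ whenever $m$ is a polynomial in $\beta$ of degree at least 7.

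The same proofs apply to large-margin separation. Consider minimizing $\max_ja_j\cdot\theta$ over $\Theta$ to accuracy $\gamma$, where $\|a_j\|\le1$ and $m$ is a large polynomial in $1/\gamma$. If $\tilde O(\gamma^{-7/2})$ rows may be read, then $\tilde\Theta(\gamma^{-1/2})$ products $\theta\mapsto(a_j\cdot\theta)_j$ are necessary and sufficient.

## 5 Conclusion

Embeddings at random parameters reduce the cost of a negative cache by a polynomial factor. Up to logarithms, we determined that cost for sampling along an arbitrary path and for training affine encoders.

Two questions remain. Theorem 6 assumes that refreshes are forward-only and follow a fixed order, and we do not know whether an adaptive order helps in training. We also have not shown that Corollary 4 is optimal among all nonconvex optimizers.

# Appendix

## 6 Proof of Theorem 2 and Corollary 4

Call a request *accurate* if all its predicted logits are within 1 of the true logits. The next lemma, which follows an idea of [8], handles adaptive requests.

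**Lemma 7.** *Suppose the predictions are determined by the probes and the requester's history. Suppose that for each fixed history, all requests are accurate with probability at least $1-\delta/2$ over the probes. Then step 4 of Algorithm 1 is $\delta$-exact.*

*Proof.* Fix the probes. By Fact 1(a), the answer to an accurate request is within total variation distance $\delta/(2T)$ of the ideal answer. We can therefore couple the real and ideal interactions so that, except with probability $\delta/2$, they agree until the ideal one reaches an inaccurate request. The law of the ideal interaction does not depend on the probes. Averaging over them, it contains an inaccurate request with probability at most $\delta/2$. $\square$

We now prove Theorem 2.

*Proof.* Let $D=\Lambda/(1+H\Lambda)$, so that $D\le\Lambda$ and $H\le1/D$.

If $\beta D<1$, then $R=\beta\Lambda$. Take $r=1/\beta$ and predict $\phi_j(y_0)$ without probes. Every request is accurate, and there are at most $\beta\Lambda+1$ refreshes.

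Otherwise take $r=D^{1/3}\beta^{-2/3}$, which satisfies $r\le D$ and $r^2\le D/\beta$. Let $L$ be the least level with $r_L\ge D$. Then $r_L<2D$ and $L+1=O(\log(\beta\Lambda))$. Set
$$\Gamma=\log\frac{8mT(L+1)}\delta,\qquad k_l=\Big\lceil\Gamma+\Gamma\Big(\frac{32(L+1)\beta rr_l}{D}\Big)^2\Big\rceil.$$

*Accuracy.* Fix the requests. By construction, $\|\theta_t-y_0\|\le r$ and $\|y_l-y_{l+1}\|\le2r_l$. Hence $\|B_{j,l}\|\le2r_l/D$ for $l<L$. The same bound holds for $l=L$ because $r_L\ge D$.

Apply Fact 1(b) with $a=B_{j,l}^\top u_t$ and $h=\theta_t-y_0$, and take a union bound over $j,t,l$. With probability at least $1-\delta/2$, each level in (1) contributes a score error of at most
$$4\sqrt{\Gamma/k_l}\cdot\frac{2r_l}D\cdot r\le\frac1{4\beta(L+1)}.$$
The Taylor remainder at $y_0$ is at most $Hr^2/2\le1/(2\beta)$.

For a probe $\omega$, we compute $\nabla\phi_j(y)\omega$ as $(\phi_j(y+s\omega)-\phi_j(y))/s$, with error at most $Hs\|\omega\|^2/2$. This changes (1) by at most $(L+1)Hsr\max_\omega\|\omega\|^3$. We choose $s>0$ to make that at most $1/(4\beta)$. The three errors sum to at most $1/\beta$, so Lemma 7 applies.

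*Cost.* Level $l$ is new at most $\Lambda/r_l+1\le3\Lambda/r_l$ times, and costs $O(k_l)$ refreshes each time. Summing the two geometric series gives
$$O\Big(\frac{\Gamma\Lambda}r+\frac{\Gamma(L+1)^2\Lambda\beta^2r^2}D\Big)=O\Big(\Gamma(L+1)^2\frac\Lambda r\Big),$$
since $\beta^2r^3=D$. Finally, $\Lambda/r=(\beta\Lambda)^{2/3}(1+H\Lambda)^{1/3}=R$. $\square$

We next prove Corollary 4.

*Proof.* First use the ideal sampler. Stochastic gradients have norm at most $2\beta M$. By Chebyshev's inequality, a batch size polynomial in $\beta,M,S,\Delta,1/\varepsilon$ ensures $\|g-\nabla\mathcal L\|\le\varepsilon/4$ for the first $\lceil11S\Delta/\varepsilon^2\rceil+1$ batch gradients $g$, with probability at least $9/10$. Assume this event.

If $\|g\|\le3\varepsilon/4$, stop, since then $\|\nabla\mathcal L\|\le\varepsilon$. Otherwise move by $-g/S$. The loss falls by at least
$$\frac{\nabla\mathcal L\cdot g}S-\frac{\|g\|^2}{2S}\ge\frac{\|g\|^2}{6S}\ge\frac\varepsilon8\cdot\frac{\|g\|}S.$$
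So there are at most $11S\Delta/\varepsilon^2$ moves, with total length at most $8\Delta/\varepsilon$. Abort any run that would exceed these limits, and apply Theorem 2 with $\delta=1/10$ and $\Lambda=\max\{8\Delta/\varepsilon,2/\beta\}$. $\square$

## 7 Proof of Theorem 3

Both lower bounds use the following experiment. Let $X_1,\dots,X_W$ be independent standard Gaussian vectors, and let $\mu$ be a fixed vector. An algorithm makes a bounded number of adaptive linear measurements, each on one $X_j$. Index $j$ becomes *exposed* when either of two things happens:

- the algorithm flags $j$;
- the algorithm chooses a measurement after which the projection of $\mu$ onto the measured directions of $X_j$ would have norm greater than 1.

**Lemma 8.** *Let $P_0$ be the law of this experiment, and let $Q$ bound the expected number of exposed indices under $P_0$. Let $P$ be the law when $\mu$ is first added to $X_I$, for a uniform index $I$ that we call the needle. For every event $E$ determined by the transcript,*
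$$P(E\text{ and }I\text{ is never exposed})\ge P_0(E)-3\sqrt{(Q+1)/W}.$$

*Proof.* By Gram–Schmidt, we may assume that the directions used on each $X_j$ are orthonormal. Under $P_0$, each answer is then standard Gaussian given the past.

Let $Z_j$ be the product of $\exp((\mu\cdot v)y-(\mu\cdot v)^2/2)$ over the measurements of $X_j$ made before its exposure, where $v$ is the direction and $y$ the answer. Under $P_0$, the processes $Z_j$ and $Z_j^2\exp(-\sum(\mu\cdot v)^2)$ are martingales. So is $Z_jZ_{j'}$ for $j\ne j'$, because only one factor changes at a time. Thus
$$\mathbb E_0Z_j=1,\qquad\mathbb E_0Z_j^2\le e,\qquad\mathbb E_0Z_jZ_{j'}=1.$$

On transcripts where $j$ is never exposed, $Z_j$ is the likelihood ratio of $P(\cdot\mid I=j)$ to $P_0$. The probability in the lemma therefore equals $\mathbb E_0[1_EW^{-1}\sum_{j\text{ unexposed}}Z_j]$. By Cauchy–Schwarz, it is at least
$$P_0(E)-\mathbb E_0\Big|\frac1W\sum_jZ_j-1\Big|-\frac1W\mathbb E_0\sum_{j\text{ exposed}}Z_j\ \ge\ P_0(E)-\sqrt{\frac eW}-\sqrt{\frac{eQ}W}.$$
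The claim follows from $\sqrt e(1+\sqrt Q)\le3\sqrt{Q+1}$. $\square$

We now prove Theorem 3. In both lower bounds, the algorithm is cut off at its budget of calls on every input, admissible or not.

*Proof.* We may assume $\beta\Lambda/(1+H\Lambda)\ge C\lambda$. Otherwise, decrease $H$ until equality holds, which only shrinks the class of encoders. In either case it suffices to prove a lower bound of order $m(\beta\Lambda/\lambda)^{2/3}(1+H\Lambda)^{1/3}$.

*The instance.* For a small absolute constant $c_1$, set
$$N=\max\{1,\lfloor H\Lambda/4\rfloor\},\qquad K=\Big\lfloor c_1\Big(\frac{\beta\Lambda}{N\lambda}\Big)^{2/3}\Big\rfloor,\qquad d=\lceil144K\lambda\rceil.$$
Then $(1+H\Lambda)/9\le N\le1+H\Lambda$ and $NK\le R\le\beta\Lambda$. For large $C$ we also have $K\ge8$.

There are $N$ *sites*. For each document $j$ and site $s$, draw a standard Gaussian matrix $X_{j,s}\in\mathbb R^{d\times d}$. For each site, draw uniformly random distinct coordinates $i_{s,1},\dots,i_{s,K}\in[d]$ and independent uniform needles $I_{s,1},\dots,I_{s,K}\in[m]$. For each $(s,t)$, add $6\sqrt\lambda$ to diagonal entry $i_{s,t}$ of $X_{I_{s,t},s}$.

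Write $x=(x_0,x')\in\mathbb R^{1+d}$. Let $\psi(x)=b(\|x\|^2)x'$, where $b$ is a fixed smooth function equal to 1 on $[0,1/16]$ and 0 on $[1/4,\infty)$. The first two derivatives of $\psi$ are bounded by an absolute constant $C_0\ge1$. With $c_0=1/(4C_0)$, define
$$\phi_j(\theta)=\frac{c_0}{H\sqrt d}\sum_{s=0}^{N-1}X_{j,s}\,\psi(H\theta-se_0).$$
The requests are issued site by site. Request $(s,t)$ is
$$u=e_{i_{s,t}},\qquad\theta=\frac sHe_0+re_{i_{s,t}},\qquad\text{where }r=\frac{\sqrt{d\lambda}}{c_0\beta}.$$
If $H=0$, there is one site, and we use $\phi_j(\theta)=c_0X_{j,0}\theta'/\sqrt d$ and $\theta=re_{i_{0,t}}$.

For small $c_1$ we have $r\le\Lambda/(4KN)$. The path therefore has length at most $\Lambda/2+\Lambda/4$. Since $N\ge H\Lambda/8$, we also have $Hr\le1/4$. Hence the logit of document $j$ at request $(s,t)$ is $\sqrt\lambda$ times diagonal entry $i_{s,t}$ of $X_{j,s}$.

A standard Gaussian $d\times d$ matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ [17]. So with probability at least $1-3e^{-\lambda}$, all shifted matrices have norm at most $4\sqrt d$, and all requested entries had magnitude at most $2\sqrt\lambda$ before shifting.

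On this event Assumption 1 holds, because the summands of $\phi_j$ have disjoint supports. Each needle also leads the other logits by at least $2\lambda$, so it has softmax probability at least $1-1/m$. A $1/4$-exact sampler therefore answers each request with its needle with probability at least $0.7$.

*One request.* Each call involves at most one site $s$. It is determined by one product $X_{j,s}v$ and one product $u^\top X_{j,s}$. Call request $(s,t)$ *cheap* if:

- at most $mK/1000$ calls involving site $s$ precede its arrival, and
- at most $m/1000$ calls are made while answering it.

Condition on all coordinates and on the other needles. Apply Lemma 8 to the matrices of site $s$, with $\mu=6\sqrt\lambda\,e_ie_i^\top$ and $i=i_{s,t}$. Stop the run before it exceeds either limit, or when it answers the request. Flag the answer.

Suppose document $j$ receives $b_j$ calls at this site before the request arrives. Let their left and right vectors span $U$ and $V$. The projection of $\mu$ onto the measured directions has squared norm at most $36\lambda(\|P_Ue_i\|^2+\|P_Ve_i\|^2)$. Summed over $i\in[d]$, this is at most $72\lambda b_j$.

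Now average over $i$. Given the other coordinates, it is uniform on at least $d/2$ values. Under $P_0$ it is independent of the transcript preceding the request. So $j$ is exposed before the request with probability at most $144\lambda b_j/d\le b_j/K$.

The average of $Q$ is thus at most $m/1000+m/1000+1$. By Lemma 8 and Jensen's inequality, the probability that the request is cheap and is answered with its needle is at most $3\sqrt{1/400}=0.15$ for $m\ge4000$.

*All requests.* Suppose the sampler makes at most $mKN/10^4$ calls. Then each of the two limits is exceeded for at most a tenth of the requests. The average probability of returning the needle is at most $0.15+0.2<0.7$, a contradiction. Since $KN$ has order $(\beta\Lambda/\lambda)^{2/3}(1+H\Lambda)^{1/3}$, the theorem follows. $\square$

## 8 Proof of Theorem 5

*Proof.* Set
$$r=\beta^{-3/4},\qquad\bar A=4\beta/\varepsilon,\qquad K=\big\lfloor2(\log\bar A)^{2/3}r^{-2/3}\big\rfloor+1,\qquad B=\lceil(80K\bar A)^2\rceil.$$
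Let $T=KB$, $\delta=1/10$, $\Gamma=\log(8mT/\delta)$ and $k=\lceil16\Gamma\sqrt\beta\rceil$.

We have $4r\sqrt{\Gamma/k}\le1/\beta$. By Fact 1(b) and Lemma 7, the sampler based on (2) is $\delta$-exact. There are at most $k+1+2K$ refreshes and $O(T\log T)$ individual calls, as claimed. It remains to show success with probability $9/10$ under ideal sampling.

*One round.* Write $x^+,v^+,A^+$ for the updated values. Define the affine function
$$h(\theta)=\frac1B\sum_tg_t\cdot(\theta-\theta_t).$$
We have $\|g_t\|\le2$, and $\mathcal N$ is convex with diameter at most 2. The regret bound for projected gradient descent gives
$$h(\theta)\ge-4/\sqrt B\qquad\text{for all }\theta\in\mathcal N.\tag{3}$$

Let $\nu_t=g_t-\nabla F(\theta_t)$ and $\zeta=\|\frac1B\sum_t\nu_t\|+|\frac1B\sum_t\nu_t\cdot\theta_t|$. The $\nu_t$ are martingale differences with second moment at most 4, so $\mathbb E\zeta\le4/\sqrt B$. By convexity,
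$$F(\theta)\ge F(x^+)+h(\theta)-\zeta\qquad\text{for all }\theta\in\Theta.\tag{4}$$

Let $\theta^*$ minimize $F$ on $\Theta$, and define
$$\Psi=A\,(F(x)-F(\theta^*))+\tfrac12\|v-\theta^*\|^2.$$
The point $v^+$ minimizes $ah(\theta)+\frac12\|\theta-v\|^2$ over $\Theta$. By strong convexity,
$$\tfrac12\|v^+-\theta^*\|^2-\tfrac12\|v-\theta^*\|^2\le ah(\theta^*)-ah(v^+)-\tfrac12\|v^+-v\|^2.$$
Use (4) at $x$ with weight $A$ and at $\theta^*$ with weight $a$. Adding the three inequalities gives
$$\Psi^+-\Psi\le A^+\zeta-A^+h\Big(\frac{Ax+av^+}{A^+}\Big)-\tfrac12\|v^+-v\|^2.$$

Put $\alpha=a/A^+$. By continuity and the choice of $a$, we have $\alpha\|v^+-v\|\le r$. So the argument of $h$ lies within distance $r$ of $(Ax+av)/A^+$ and belongs to $\mathcal N$. By (3),
$$\Psi^+-\Psi\le\bar A\,(\zeta+4/\sqrt B)-\tfrac12\|v^+-v\|^2.$$

*All rounds.* By Markov's inequality, the first terms on the right sum to at most 1 with probability at least $9/10$. Initially $\Psi\le3$. On this event, at all times,
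$$\Psi+\tfrac12\sum\|v^+-v\|^2\le4.\tag{5}$$

Suppose $K'$ rounds end with $A^+<\bar A$. Each has $\|v^+-v\|=r/\alpha$, so (5) gives $\sum\alpha^{-2}\le8/r^2$. Also $\sum\alpha\le\sum\log(A^+/A)\le\log\bar A$. Hölder's inequality yields
$$K'\le\Big(\sum\alpha\Big)^{2/3}\Big(\sum\alpha^{-2}\Big)^{1/3}\le2(\log\bar A)^{2/3}r^{-2/3}<K.$$
Hence the algorithm reaches $A=\bar A$. By (5), $F(x)-F(\theta^*)\le4/\bar A=\varepsilon/\beta$. $\square$

For large-margin separation, apply this proof to $F(\theta)=\beta^{-1}\log\sum_je^{\beta a_j\cdot\theta}$ with $\beta=(1+\log m)/\gamma$ and $\varepsilon=1$.

## 9 Proof of Theorem 6

We first show that a few measurements of each term reveal little about a sum of many Gaussian vectors.

**Lemma 9.** *Let $k=160K$, and let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors. An algorithm makes at most $K$ adaptive linear measurements of each, then outputs a subspace $V$ of dimension at most $K$. For $w=k^{-1/2}\sum_j\xi_j$,*
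$$\Pr[\|P_Vw\|^2>k]\le2e^{-2K}.$$

*Proof.* Let $V_j$ be the measured subspace of $\xi_j$. Set $M=k^{-1/2}\sum_jP_{V_j}\xi_j$ and $\Sigma=k^{-1}\sum_jP_{V_j}$. Then $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le K$.

After Gram–Schmidt, $M$ is a martingale with conditionally Gaussian increments and predictable covariance $\Sigma$. Thus $\mathbb E\exp(2y\cdot M-2y^\top\Sigma y)=1$ for each fixed $y$. By Cauchy–Schwarz,
$$\mathbb Ee^{y\cdot M}\le\big(\mathbb Ee^{2y^\top\Sigma y}\big)^{1/2}.$$
Average over $y\sim N(0,I/8)$. Jensen's inequality and the bound $(1-x/2)^{-1}\le2^x$ on $[0,1]$ give
$$\mathbb Ee^{\|M\|^2/16}\le\big(\mathbb E\det(I-\Sigma/2)^{-1/2}\big)^{1/2}\le2^{K/4}.$$

Given the transcript, $w-M$ is centered Gaussian with covariance $I-\Sigma$. Hence $\mathbb Ee^{\|P_V(w-M)\|^2/4}\le2^{K/2}$.

If $\|P_Vw\|^2>k$, then $\|M\|^2$ or $\|P_V(w-M)\|^2$ exceeds $k/4$. By Markov's inequality, this has probability at most $2^{K/4}e^{-2.5K}+2^{K/2}e^{-10K}\le2e^{-2K}$. $\square$

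We now prove Theorem 6.

*Proof.* Set
$$K=\Big\lfloor\sqrt{\frac\beta{203\log(10m)}}\Big\rfloor,\qquad k=160K,\qquad W=\Big\lfloor\frac{m-2}{Kk}\Big\rfloor,\qquad\eta=\frac1{2K\sqrt k}.$$
For large $C$, we have $K\ge\log m$ and $W\ge m/(2Kk)$. We show that $K-1$ refreshes do not suffice.

*The instance.* Take $d=1$ and a single query with embedding 1. The corpus begins with $K$ blocks, in the order $K,K-1,\dots,1$. Each block has $k$ cells of $W$ documents. Choose one uniform needle in each cell, and let $S_t$ be the set of needles in block $t$.

Draw independent standard Gaussian vectors $w_1$ and $\xi_j$ in $\mathbb R^p$, and put
$$w_{t+1}=-\frac1{\sqrt k}\sum_{j\in S_t}\xi_j,\qquad a_j=\begin{cases}\xi_j+w_t/\sqrt k&\text{if }j\in S_t,\\ \xi_j&\text{if }j\text{ is not a needle.}\end{cases}$$
The parameters are $\theta=(\theta_0,\theta')\in\mathbb R^{1+p}$. The last document is the positive and has embedding 0. The one before it has embedding $\phi_\star$, and all others have embedding $\phi_j$, where
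$$\phi_\star(\theta)=\frac12\Big(\frac{\theta_0}2-\frac{w_1\cdot\theta'}{\sqrt p}\Big),\qquad\phi_j(\theta)=\frac12\Big(\frac{a_j\cdot\theta'}{\sqrt p}-\eta\theta_0\Big).$$

*The optimal loss is small.* Let $\theta^\circ=(1,\,p^{-1/2}\sum_{t=1}^{K+1}w_t)$, and let $p\to\infty$ with everything else fixed. By the law of large numbers,
$$\|\theta^\circ\|^2\to K+2,\qquad\phi_\star(\theta^\circ)\to-\tfrac14,\qquad\phi_j(\theta^\circ)\to-\tfrac\eta2.$$
For $j\in S_t$, the last limit holds because $a_j\cdot w_t/p\to k^{-1/2}$ and $a_j\cdot w_{t+1}/p\to-k^{-1/2}$ cancel. All Lipschitz constants have limits below 1.

Fix a large $p>9\beta^2k$. With probability at least $0.99$, Assumption 2 holds and every negative has score at most
$$-\frac{\eta}{8\sqrt K}\le-\frac1{203K^2}$$
at $\theta^\circ/\|\theta^\circ\|$. In that case $\min_\Theta\mathcal L\le me^{-\beta/(203K^2)}\le0.1$.

*A good output must find $w_{K+1}$.* We have $\sum_{j\in S_t}a_j=\sqrt k(w_t-w_{t+1})$. Summing over $t$ gives
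$$\sqrt k\,\phi_\star(\theta)+\sum_{t=1}^K\sum_{j\in S_t}\phi_j(\theta)=-\frac{\sqrt k}2\cdot\frac{w_{K+1}\cdot\theta'}{\sqrt p}.\tag{6}$$
If $\mathcal L(\hat\theta)\le0.6$, every negative has score at most $\beta^{-1}\log(e^{0.6}-1)\le-1/(6\beta)$. By (6),
$$w_{K+1}\cdot\hat\theta'\ge\frac{\sqrt p}{3\beta}>\sqrt k.\tag{7}$$
It remains to show that (7) is unlikely. We allow an individual call to reveal all of $a_j$.

*Clean runs.* Let $\sigma_t$ be the moment when refresh $t$ is about to enter block $t$, or the end of the run if this never happens. In particular, $\sigma_K$ is the end of the run.

For a document $j$ in block $t$, let $V_j$ be the span of the vectors $\theta'$ used for it in the first $t-1$ refreshes. These are all of its refreshes before $\sigma_t$. We treat the output as the only member of a block $K+1$, with subspace $\mathrm{span}(\hat\theta')$. Since block $t+1$ precedes block $t$ in the corpus, the subspaces of block $t+1$ are determined by time $\sigma_t$.

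Consider two kinds of failure:

1. A needle of block $t$ receives an individual call before $\sigma_t$.
2. A member $j$ of block $t$ has $\|P_{V_j}w_t\|^2>k$.

We build the instance in stages, starting from $a_j=\xi_j$ for all $j$. For $t=1,\dots,K$, we plant the needles of block $t$ one at a time, and then *admit* block $t+1$. At each stage, a run is *clean* if no planted needle has failure 1 and no admitted block has failure 2. Initially only block 1 is admitted. Its subspaces are zero, so the run is clean.

*Planting a needle in block $t$.* Condition on everything outside its cell. This fixes $\mu=w_t/\sqrt k$. Later blocks are still unplanted, so they do not depend on the cell.

Stop the run at $\sigma_t$, or just before a refresh call that would cause failure 2 in block $t$. The stopped transcript determines whether the run is clean with respect to the earlier needles and the admitted blocks. Flag each document of the cell when it is called individually. No other document becomes exposed, so $Q\le m/\beta^3$.

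By Lemma 8, planting this needle lowers the probability of a clean run by at most $3\sqrt{2m/(\beta^3W)}$.

*Admitting block $t+1$.* Condition on $w_1$, the needle positions, and all $\xi_j$ with $j\notin S_t$. Stop the run at $\sigma_t$, or just before an individual call to $S_t$. Clean runs reach $\sigma_t$.

Block $t+1$ is still unplanted. So the stopped run depends on each $\xi_j$ with $j\in S_t$ only through at most $K$ linear measurements. By Lemma 9, each member of block $t+1$ lowers the probability of a clean run by at most $2e^{-2K}\le2/m^2$.

*Conclusion.* In the final instance, the run fails to be clean with probability at most
$$3Kk\sqrt{\frac{2m}{\beta^3W}}+\frac2m\le6\Big(\frac{Kk}\beta\Big)^{3/2}+\frac2m\le\frac6{\log^{3/2}(10m)}+\frac2m\le0.1$$
for large $C$. A clean run has $|w_{K+1}\cdot\hat\theta'|\le\sqrt k$, which contradicts (7). The algorithm therefore succeeds with probability at most $0.11$ on the random instance, whereas its guarantee would give at least $0.99\cdot2/3$. $\square$

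For large-margin separation, delete the positive document and take $\gamma=1/(406K^2)$. A $\gamma$-optimal output makes every score at most $-\gamma\le-1/(6\beta)$, so (6) again implies (7).
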